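# Constant Stepsize Q-learning: Polynomial Slowdown and the Limits of the Mean-Field Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is often run with a constant stepsize $\alpha$ in order to forget its initial condition quickly. Zhang and Xie proved that the asynchronous iterates converge in Wasserstein distance at the mean-field rate $\alpha(1-\gamma)\mu_{\min}$, provided $\alpha$ is inverse polynomial in the problem parameters. We study how far this restriction can be relaxed. We construct an $n$-state MDP, with all state-action pairs visited equally often, on which convergence is slower than the mean-field rate by a factor $\Omega(n^{\sqrt\alpha/4})$, for every stepsize and every discount factor. Conversely, on every MDP the mean-field rate holds, up to an additive mixing term, once $\alpha$ is inverse polylogarithmic. The largest uniformly admissible stepsize lies between $\Lambda^{-4}$ and $\Lambda^{-2+o(1)}$ up to constants, where $\Lambda=\log(e\,t_{\rm mix}/\mu_{\min})$. In particular, decreasing the stepsize can shorten the burn-in by a polynomial factor.

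## 1 Introduction

The choice of a constant stepsize in stochastic approximation is usually described as a trade-off. A larger stepsize leaves a larger stationary error, but reaches stationarity sooner.

For asynchronous Q-learning, Zhang and Xie [1] quantify both sides. Let $\mu_{\min}$ be the smallest stationary state-action probability, and let $t_\alpha$ be the time the data take to mix to accuracy $\alpha$. Their Theorem 1 gives exponential convergence in $W_2$, from any initialization, at a rate of order $\alpha(1-\gamma)\mu_{\min}$. This is the contraction rate of the averaged dynamics, and we call it the *mean-field rate*. The theorem assumes

$$\alpha t_\alpha\le c_0\,\frac{(1-\gamma)^2\mu_{\min}^2}{\log(|\mathcal S||\mathcal A|)}.\tag{1}$$

Some dependence on mixing is unavoidable, since an entry cannot change before it is visited. When $\gamma$ is close to one, however, the data mix many times during the burn-in. One would then expect the mean-field rate to hold for every fixed small stepsize, at least up to logarithms. We show that it does not.

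- **Polynomial slowdown.** On an explicit $n$-state MDP, the burn-in takes at least $n^{\sqrt\alpha/4}/(4\alpha(1-\gamma)\mu_{\min})$ steps. The transition kernel depends on neither $\alpha$ nor $\gamma$, so no horizon-independent mixing term accounts for the loss.
- **The admissible stepsizes.** Condition (1) can be replaced by $\alpha\le c\Lambda^{-4}$, at the cost of an additive term $\Lambda^3t_{\rm mix}/\mu_{\min}$ in the relaxation time. The exponent 4 cannot be replaced by any number below 2.
- **Smaller stepsizes can be faster.** On the same MDP with a long horizon, an inverse polylogarithmic stepsize has a polynomially shorter burn-in than any fixed stepsize.

The cause is the maximum in the update. Under optimistic initialization, entries that depend on few recent updates are still too large, and the maximum selects them. We express this as a game in which a token hides from the time-reversed trajectory. In our example, the token avoids a fraction of order $\sqrt\alpha$ of its updates at each of $\log_2n$ time scales.

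### 1.1 Related Work

**Q-learning.** The rate in [1] builds on Chen et al. [2]. Li et al. [3] use stepsizes of order at most $1/t_{\rm mix}$ and obtain a transient of $\widetilde O(t_{\rm mix}/((1-\gamma)\mu_{\min}))$.

The closest result is due to Peng [4], who replaces this transient by an additive hitting time for *zero-initialized* Q-learning. That initialization reduces the problem to propagation under one fixed policy, which is controlled for $\alpha\le1-\gamma$. Arbitrary initialization requires keeping the maximum. Our upper bound does so, under a stepsize condition free of $\gamma$.

The lower bounds in [4, 5] concern statistical error and unvisited entries, whereas ours concerns the contraction rate. Lee [6] obtains different upper bounds for positive and negative errors. Our example exhibits an actual separation between the two.

**Stochastic approximation.** The stationary law and its bias are studied in [7] for linear recursions and in [8, 9] for nonsmooth ones. We study the time needed to reach that law when the stepsize is not small relative to the instance.

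**Borrowed techniques.** The comparison sequence $w_k$ below is the upper envelope used in [1]. The token game is a form of the action-replay process of Watkins and Dayan [10]. Its fixed-policy version, and the telescoping of hitting times along its path, appear in [4]. Compounding a gain across a hierarchy is familiar from task systems [11], and comparing local times through effective resistance from the theory of cover times [12].

## 2 Preliminaries

Consider a finite MDP $(\mathcal S,\mathcal A,T,r,\gamma)$ with $0\le r\le r_{\max}$ and $\gamma\in(0,1)$.

**Behavior policy.** A fixed policy generates pairs $y_k=(s_k,a_k)$ in $\mathcal Y=\mathcal S\times\mathcal A$, with transition matrix $P$.

**Assumption 1.** The chain $(y_k)$ is irreducible and aperiodic, and starts from its stationary law $\mu$.

Let $t_{\rm mix}$ be the least $t\ge1$ with $\max_y\|P^t(y,\cdot)-\mu\|_{TV}\le1/4$. Put $\mu_{\min}=\min_y\mu(y)$ and $\Lambda=\log(e\,t_{\rm mix}/\mu_{\min})$.

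**Q-learning.** Given $\alpha\in(0,1]$ and a deterministic $q_0$, step $k$ changes only the entry $y_k$:

$$q_{k+1}(y_k)=(1-\alpha)q_k(y_k)+\alpha\Big(r(y_k)+\gamma\max_aq_k(s_{k+1},a)\Big).$$

Write $\kappa=\alpha(1-\gamma)$, and let $w_k$ be the iterate for $r=0$ and $w_0=\mathbf 1$. Since $|\max f-\max g|\le\max|f-g|$, two runs on the same data satisfy $|q_k-q_k'|\le\|q_0-q_0'\|_\infty w_k$ entrywise. In particular,

$$\|w_{k+l}\|_\infty\le\|w_k\|_\infty\,\|w_l^{(k)}\|_\infty,\tag{2}$$

where $w^{(k)}$ is restarted from $\mathbf 1$ at time $k$.

The norm $\|w_k\|_\infty$ shrinks by a factor $1-\kappa$ or better each time all pairs have been updated again, so it tends to zero almost surely. Now start the recursion from zero at time $-l$ on a two-sided stationary trajectory. The comparison shows that these runs converge as $l\to\infty$ to a stationary solution with entries in $[0,r_{\max}/(1-\gamma)]$. Its law $\nu_\alpha$ satisfies

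$$W_2^2(\mathcal L(q_k),\nu_\alpha)\le\Big(\|q_0\|_\infty+\frac{r_{\max}}{1-\gamma}\Big)^2\,\mathbb E\|w_k\|_\infty^2.\tag{3}$$

Thus the limit exists for every $\alpha\in(0,1]$, and only the rate is in question.

**Additional notation.** As in [1], $W_2$ is defined using the $\ell_\infty$ norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 Main Results

### 3.1 Polynomial Slowdown

For $K\ge1$, the MDP $\mathcal M_K$ has the $n=2^K$ states $\{0,1\}^K$ and the actions $\{0,\dots,K\}$. A *$j$-block* is a set of states obtained by fixing coordinates $j+1,\dots,K$. For $j\ge1$, it consists of two $(j-1)$-blocks, called its *halves*. With $C_0$ a large absolute integer, set

$$Q=C_0K^3,\qquad \rho_j=Q^{-14j},\qquad p_j=(K+1)\rho_j\prod_{i=j+1}^K(1-\rho_i)\quad(1\le j\le K).$$

Action $0$ leaves the state unchanged. With probability $p_j$, action $j\ge1$ makes a *$j$-jump* to a uniform state in the other half of the current $j$-block. Otherwise it leaves the state unchanged.

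The behavior policy is uniform. Every action has a symmetric transition matrix, so $\mu$ is uniform and $\mu_{\min}=1/(n(K+1))$.

**Theorem 1.** *The MDP $\mathcal M_K$ has $\Lambda\le CK\log(2K)$. For all $\alpha\in(0,1]$, $\gamma\in(0,1)$, rewards $r$, initial values $q_0=\theta\mathbf 1$ with $\theta>0$, and $k\ge0$,*

$$W_2(\mathcal L(q_k),\nu_\alpha)\ \ge\ \theta\,\gamma^{\,2\alpha\mu_{\min}n^{-\sqrt\alpha/4}\,k}-\frac{r_{\max}}{1-\gamma}.$$

For $r=0$ and $\gamma\ge1/2$, the exponential rate is therefore at most $3n^{-\sqrt\alpha/4}$ times the mean-field rate.

The sign of the initialization matters. Suppose $r=0$ and $q_0=-\mathbf 1$. After $l$ visits to $(s,0)$, we have $0\ge\max_aq_k(s,a)\ge q_k(s,0)\ge-(1-\kappa)^l$. From below, the value estimates thus converge almost surely at least at the mean-field rate.

### 3.2 The Range of Stepsizes with the Mean-Field Rate

**Theorem 2.** *Under Assumption 1, if $\alpha\le c\Lambda^{-4}$, then for every $q_0$ and $k\ge0$,*

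$$W_2^2(\mathcal L(q_k),\nu_\alpha)\le3\Big(\|q_0\|_\infty+\frac{r_{\max}}{1-\gamma}\Big)^2e^{-ck/\tau_\alpha},\qquad \tau_\alpha=\frac1{\alpha(1-\gamma)\mu_{\min}}+\frac{\Lambda^3t_{\rm mix}}{\mu_{\min}}.$$

Neither reversibility nor uniqueness of the optimal policy is assumed. A polylogarithmic restriction is necessary, even if the prefactor and the additive term are enlarged arbitrarily.

**Corollary 1.** *Let $\psi:[1,\infty)\to(0,1]$ be nonincreasing and let $c'>0$. Suppose that every instance with $\alpha\le\psi(\Lambda)$ satisfies*

$$W_2^2(\mathcal L(q_k),\nu_\alpha)\le C'\exp\Big(-\frac{c'k}{(\kappa\mu_{\min})^{-1}+t'}\Big)\quad\text{for all }k,$$

*where $C'$ may depend on anything except $k$, and $t'\ge0$ on anything except $k$ and $\gamma$. Then $\psi(\Lambda)=O(\Lambda^{-2}\log^2\Lambda)$ as $\Lambda\to\infty$.*

### 3.3 Burn-in and the Choice of Stepsize

On $\mathcal M_K$, take any rewards in $[0,1/4]$ and the optimistic initialization $q_0=\mathbf 1/(1-\gamma)$. Let $k_\alpha$ be the first $k$ with $W_2(\mathcal L(q_k),\nu_\alpha)\le1/(4(1-\gamma))$.

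**Corollary 2.** *For $\gamma\ge1/2$ and every $\alpha\in(0,1]$,*

$$k_\alpha\ge\frac{n^{\sqrt\alpha/4}}{4\alpha(1-\gamma)\mu_{\min}}\ge\frac{\log^2n}{36(1-\gamma)\mu_{\min}}.$$

*If also $1-\gamma\le1/t_{\rm mix}$, then $\alpha_0=c\Lambda^{-4}$ satisfies $k_{\alpha_0}\le C\Lambda^4/((1-\gamma)\mu_{\min})$. Hence, for every fixed $\alpha$,*

$$k_\alpha/k_{\alpha_0}\ge n^{\sqrt\alpha/4-o(1)}\qquad(n\to\infty).$$

The rewards are arbitrary, so this slowdown does not rely on ties between optimal actions.

## 4 Proof Outline

### 4.1 The Token Game

Fix data $y_0,\dots,y_k$ and a *coin probability* $p$. A token sits on $\mathcal Y$ while the steps $t=k-1,\dots,0$ are examined in that order. Let $Y_t$ be its position when step $t$ is examined.

Step $t$ is a *hit* if $Y_t=y_t$. Every step has an independent coin with success probability $p$. At a hit with a successful coin, the token *moves* to $Y_{t-1}=(s_{t+1},a)$, where a player chooses $a$. Otherwise $Y_{t-1}=Y_t$. The player may use all the data, the coins tossed so far, and private randomness.

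Let $R$ count hits and $J$ count moves. Given the data, $\mathbb EJ=p\,\mathbb ER$.

**Proposition 1.** *Given the data, for a token started at $y$,*

$$w_k(y)=\max\mathbb E_{p=\alpha}\big[\gamma^J\big]=\max\mathbb E_{p=\alpha'}\big[(1-\kappa)^R\big],\qquad\alpha'=\frac{\alpha\gamma}{1-\kappa}\le\alpha,$$

*where the maxima are over strategies.*

*Proof.* Condition on step $k-1$. Both values then satisfy the recursion for $w_k$, because $(1-\kappa)(1-\alpha')=1-\alpha$ and $(1-\kappa)\alpha'=\alpha\gamma$. ∎

### 4.2 Proof Outline for Theorem 1

**Proposition 2.** *On $\mathcal M_K$ with $p=\alpha$, there is $\ell<\infty$ such that, for every $k$, a token started at a pair $(s,0)$ has a strategy with $\mathbb ER\le2\mu_{\min}n^{-\sqrt\alpha/4}(k+\ell)$. The expectation includes the data.*

The trajectory alternates between the halves of a block, and the token needs about $1/\alpha$ alternations to change halves. Over that period, the times spent in the two halves differ by a relative amount of order $\sqrt\alpha$. The player sees the difference in advance and heads for the less visited half. An induction multiplies these gains over the $K$ levels. Appendix A gives the proof.

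### 4.3 Proof Outline for Theorem 2

**Proposition 3.** *Let $p\le c\Lambda^{-4}$ and $N=\lceil C_1\Lambda^3t_{\rm mix}/\mu_{\min}\rceil$, with $C_1$ a large absolute constant. For every $y_0$, the data $y_0,\dots,y_N$ have the following property with probability at least $1/2$. Every strategy, from every starting pair, incurs $R\ge c\mu_{\min}N$ with conditional probability at least $1/2$.*

In a suitable resistance metric, nearby pairs have comparable normalized visit counts. A token that avoids hits must therefore travel far. It can travel only at hits, and long transitions out of any ball are rare. These two estimates together give the proposition. Appendix B gives the proof.

## 5 Conclusions

The stepsize restriction in [1] can be relaxed from inverse polynomial to inverse polylogarithmic, but not to a constant. We have not determined the critical exponent between 2 and 4, nor whether $n^{O(\sqrt\alpha)}$ bounds the slowdown on every MDP. The example is a worst case: our bound on its mixing time is $n^{O(\log\log n)}$, and the comparison in Corollary 2 uses a horizon at least as long as the mixing time.

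## References

[1] Y. Zhang, Q. Xie. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884.

[2] Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.

[3] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. arXiv:2006.03041.

[4] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901. See also arXiv:2609.38880 for TD learning.

[5] G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

[6] D. Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103.

[7] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.

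[8] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

[9] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

[10] C. Watkins, P. Dayan. Q-learning. *Machine Learning*, 1992.

[11] A. Blum, H. Karloff, Y. Rabani, M. Saks. A decomposition theorem for task systems and bounds for randomized server problems. *SIAM J. Comput.*, 2000.

[12] J. Ding, J. R. Lee, Y. Peres. Cover times, blanket times, and majorizing measures. *Ann. of Math.*, 2012.

[13] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[14] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*, Chapter 3.

## Appendix A. Proof of Theorem 1

Steps 1–4 prove Proposition 2. If $\alpha\le K^{-2}$, then $2n^{-\sqrt\alpha/4}\ge1$, and always choosing action $0$ gives $\mathbb ER=\mu_{\min}k$. So assume $\alpha>K^{-2}$, which implies $\alpha Q\ge C_0K$. Constants $C$ in Steps 1–4 do not depend on $C_0$.

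### A.1 Step 1: The Induction Statement

By symmetry of the transition matrices, the reversed data $(s_k,a_{k-1},s_{k-1},\dots,s_0)$ have the law of a forward trajectory. We call this trajectory the *walker*. When it goes from $s$ to $s'$ under action $a$, it hits the token exactly if the token is at $(s',a)$. A move then takes the token to state $s$.

A *$j$-run* is a stretch of the walker conditioned to contain no $i$-jump with $i>j$. The step types (the action, and whether a jump occurs) remain i.i.d. under this conditioning. For $j\ge1$, each step of a $j$-run is a $j$-jump with probability $\rho_j$. Set

$$m=Q^3,\quad\Gamma=4(m+2Q^2),\quad\ell_j=\Gamma Q^{14j},\quad\delta=Q^{-7},\quad g_j=\frac2{K+1}\,2^{-j(1+\sqrt\alpha/4)}.$$

**Lemma 1.** *Let $0\le j\le K$. Consider a $j$-run of length $\ell_j$ from any state of a $j$-block $B$, with the token anywhere in $B\times\mathcal A$. Fix a target $(u,b)\in B\times\mathcal A$ with $b\notin\{1,\dots,j\}$. There is a strategy, choosing only actions in $\{0,\dots,j\}\cup\{b\}$, such that*

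1. *$\mathbb ER\le g_j\ell_j$;*
2. *the token ends at $(u,b)$ with probability at least $1-(j+1)\delta$.*

The lemma extends to runs of any length $l$. Cut the run into pieces of length $\ell_j$, with the shorter remainder first. Play the pieces separately, completing the remainder by a privately simulated continuation. Then $\mathbb ER\le g_j(l+\ell_j)$, and property 2 holds whenever $l\ge\ell_j$.

For $j=0$, the walker stays at $u$. Its actions are i.i.d., with probabilities between $1/(2(K+1))$ and $2/(K+1)$. Always choose $b$. Then property 1 holds, and the target is missed with probability at most $\exp(-\alpha\ell_0/(2(K+1)))\le\delta$.

Now let $j\ge1$, and assume the lemma for $j-1$.

### A.2 Step 2: The Strategy

Continue the run indefinitely by private simulation. Its $j$-jumps cut it into *visits* $v=1,2,\dots$. Odd visits lie in one half $B_0$, and even visits in the other half $B_1$. Visit $v$ starts at a state $u_v$ and has $G_v$ steps, not counting the $j$-jumps. The $G_v$ are i.i.d. geometric on $\{0,1,\dots\}$, with mean $\bar G=(1-\rho_j)/\rho_j$.

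Call $(G_v,u_v)_{v\ge1}$ the *skeleton*. Since $j$-jumps land uniformly, the visits are independent $(j-1)$-runs given the skeleton.

The token is *present* in a visit if it lies in the visited half. It can be hit only during such visits or at $j$-jumps. At the jump opening visit $v$, it is hit exactly if it is at $(u_v,j)$. It then crosses to the other half with probability $\alpha$. This is the only way it can change halves. After a crossing, we always choose action $0$.

*Round $i$* consists of visits $4i-3,\dots,4i$ and the jump following each of them. Define

$$X_i=G_{4i-3}-G_{4i-2}+G_{4i-1}-G_{4i},\qquad U_i=\alpha\sum_{l=i+1}^m(1-\alpha)^{l-i-1}X_l,\qquad\chi_i=\mathbf 1\{U_i>0\}.$$

In each visit where the token is present, play the level-$(j-1)$ strategy, truncating the visit at time $\ell_j$ if necessary. The targets are as follows.

- **Rounds $i\le m$.** If $\chi_i=1$, visit $4i-1$ has target $(u_{4i+1},j)$. If $\chi_i=0$, visit $4i-2$ has target $(u_{4i},j)$. Every other visit $v$ has target $(u_v,0)$.
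- **Later rounds.** A visit to the half containing $u$ has target $(u,b)$. A visit $v$ to the other half has target $(u_{v+2},j)$.

This strategy uses only permitted actions. The targets depend only on the skeleton, so the induction hypothesis applies to each visit conditionally on the skeleton and the earlier play.

Let $\Pi$ count the steps, among the first $\ell_j$, that belong to visits where the token is present. The expected number of $j$-jumps is $\Gamma$, and $g_{j-1}\ell_{j-1}\ge1$. Hence

$$\mathbb ER\le g_{j-1}\mathbb E\Pi+(\Gamma+1)g_{j-1}\ell_{j-1}+\Gamma\le g_{j-1}\big(\mathbb E\Pi+\ell_j/Q\big).\tag{4}$$

Call the skeleton *regular* if the first $\ell_j$ steps contain more than $4(m+Q^2)$ jumps of level $j$, and these jumps cut them into stretches that all have length at least $\ell_{j-1}$. A binomial Chernoff bound and a union bound give

$$\mathbb P(\text{not regular})\le e^{-Q}+(\Gamma+2)\rho_j\ell_{j-1}\le e^{-Q}+CQ^{-8}\le\delta/2.\tag{5}$$

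### A.3 Step 3: Reaching the Target

Fix a regular skeleton and consider the rounds after $m$. Call the token *settled* if it lies in the half containing $u$ and its action is not $j$. A settled token stays settled, since the strategy for that half never chooses $j$.

The token is present in at least one of any three consecutive visits. Indeed, if it misses two in a row, it crossed between them. It then holds action $0$ and is present in the third.

In a given round, consider the first visit where an unsettled token is present. It meets its target with probability at least $1/2$. If the visit is to the half containing $u$, this settles it. Otherwise it then crosses, by the end of that round, with probability $\alpha$.

The token is therefore unsettled after round $m+Q^2$ with probability at most $e^{-\alpha Q^2/2}\le\delta/2$. By regularity, the last visit before time $\ell_j$ to the half containing $u$ comes after that round and has length at least $\ell_{j-1}$. A settled token ends this visit at $(u,b)$ with probability at least $1-j\delta$, and is not hit afterwards. Together with (5), this proves property 2.

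### A.4 Step 4: The Gain at One Level

Let $H_1\in\{0,1\}$ index the token's half after round 1. Set $H_1=0$ if that round is unfinished at time $\ell_j$. For $2\le i\le m$, set $H_i=\chi_i$ if the coin of the jump opening visit $4i+1-H_{i-1}$ succeeds, and set $H_i=H_{i-1}$ otherwise. Steps beyond time $\ell_j$ receive fresh coins for this purpose.

Let $\mathcal B$ be the event that the skeleton is not regular, or that the token misses the target of a visit in rounds $1,\dots,m$ where it is present. Then $\mathbb P(\mathcal B)\le\delta+4mK\delta\le Q^{-2}$. Outside $\mathcal B$, a round $2\le i\le m$ proceeds in one of two ways.

- A token starting in $B_0$ holds action $0$ after visit $4i-3$. It can cross only at the jump opening visit $4i+1$, and attempts this exactly when $\chi_i=1$.
- A token starting in $B_1$ holds action $0$, having either just crossed or met the target of visit $4i-4$. It can cross only at the jump opening visit $4i$, and attempts this exactly when $\chi_i=0$.

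Thus $H_i$ is the token's half after round $i$, and the token misses both visits of round $i$ to $B_{1-H_{i-1}}$. Let $\Sigma_i$ be the total length of the four visits of round $i$. Outside $\mathcal B$, we get $\Pi\le\ell_j-A$, where

$$A=\sum_{i=2}^m\Big(\tfrac12\Sigma_i+\big(H_{i-1}-\tfrac12\big)X_i\Big).$$

Since $0\le A\le\sum_{v\le4m}G_v$, we have $\mathbb EA^2\le\ell_j^2$. Also $\Pi\le\ell_j$ always. Cauchy–Schwarz gives

$$\mathbb E\Pi\le\ell_j-\mathbb EA+\ell_j/Q.\tag{6}$$

Given the skeleton and $H_1$, the conditional means satisfy $\bar H_i=(1-\alpha)\bar H_{i-1}+\alpha\chi_i$. Solving this recursion and exchanging sums yields

$$\mathbb EA=2(m-1)\bar G+\frac1\alpha\,\mathbb E\big[(H_1-\tfrac12)U_1\big]+\frac12\sum_{i=2}^m\mathbb E|U_i|.$$

The middle term is at least $-2\bar G/\alpha$, because $\mathbb E|U_1|\le4\bar G$.

Write $U_i=\sum_l\beta_l\xi_l$, where the $\xi_l$ are independent copies of the symmetric variable $G_1-G_2$. Then

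$$\|\beta\|_2^2=\frac{2\alpha}{2-\alpha}\big(1-(1-\alpha)^{2(m-i)}\big),\qquad\mathbb E|\xi_l|=\frac{2\bar G}{2-\rho_j}\ge\bar G.$$

The sharp Khinchin inequality [13] states that $\mathbb E|\sum_l\varepsilon_lz_l|\ge\|z\|_2/\sqrt2$ for independent uniform signs $\varepsilon_l$. Apply it conditionally on $(|\xi_l|)$, and then apply Jensen's inequality to the norm. This gives

$$\mathbb E|U_i|\ge\|\beta\|_2\,\bar G/\sqrt2\ge\sqrt{\alpha/2}\,\big(1-(1-\alpha)^{m-i}\big)\bar G.$$

Summing, and using $1/\alpha\le Q$ and $4m\bar G\ge(1-3/Q)\ell_j$, we obtain

$$\mathbb EA\ge2m\bar G\big(1+\sqrt{\alpha/32}\big)-C\bar G/\alpha\ge\tfrac12\ell_j\big(1+\sqrt{\alpha/32}-C/Q\big).$$

By (4) and (6),

$$\mathbb ER\le\tfrac12g_{j-1}\ell_j\big(1-\sqrt{\alpha/32}+C/Q\big).$$

Now $1/\sqrt{32}>(\log2)/4+0.003$ and $Q\sqrt\alpha\ge C_0$. For large $C_0$, the bracket is at most $1-\frac{\log2}4\sqrt\alpha\le2^{-\sqrt\alpha/4}$. This proves property 1 and completes Lemma 1.

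A $K$-run is unconditioned, and $g_K=2\mu_{\min}n^{-\sqrt\alpha/4}$. Proposition 2 follows with $\ell=\ell_K$.

### A.5 Step 5: From Hits to Wasserstein Distance

Let $f(k)=-\mathbb E\log\|w_k\|_\infty$. Propositions 1 and 2 and Jensen's inequality give $f(k)\le\alpha g_K(k+\ell)\log(1/\gamma)$. By (2) and stationarity, $f(k)\le f(lk)/l$ for every integer $l\ge1$. Letting $l\to\infty$ removes $\ell$, so

$$\mathbb E\|w_k\|_\infty\ge e^{-f(k)}\ge\gamma^{\alpha g_Kk}.$$

Since $r\ge0$, monotonicity gives $q_k\ge\theta w_k$. The law $\nu_\alpha$ is supported on $\{\|q\|_\infty\le r_{\max}/(1-\gamma)\}$. The lower bound on $W_2$ follows from the triangle inequality.

It remains to bound the mixing time. After one $K$-jump, the state is uniform on the half determined by the parity of the number of $K$-jumps. The total variation distance after $t+1$ steps is therefore at most $(1-\rho_K)^t+\frac12(1-2\rho_K)^t$. Hence $t_{\rm mix}\le3Q^{14K}$ and $\Lambda\le CK\log(2K)$. ∎

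## Appendix B. Proof of Theorem 2

### B.1 Step 1: A Resistance Metric

Put $\eta=1/(4t_{\rm mix})$ and $D_0=1/\mu_{\min}$. Define conductances and their Dirichlet form by

$$\omega(y,z)=\tfrac12\big(\mu(y)P(y,z)+\mu(z)P(z,y)\big)+\eta\mu(y)\mu(z),$$

$$\mathcal E(f)=\tfrac12\sum_{y,z}\omega(y,z)(f(y)-f(z))^2=\langle f,(I-P)f\rangle_\mu+\eta\operatorname{Var}_\mu f.$$

Let $h(y,z)$ be the expected time to reach $z$ from $y$ for the reversible continuous-time chain with rates $\omega(y,z)/\mu(y)$. We use three standard facts [14]:

- $h$ satisfies the triangle inequality.
- The metric $d(y,z)=h(y,z)+h(z,y)$ equals $\sup_f(f(y)-f(z))^2/\mathcal E(f)$, the supremum being over nonconstant $f$.
- The sum of $h$ around a cycle is the same in both directions.

The last fact implies, for any path $z_0,\dots,z_l$,

$$\sum_id(z_{i-1},z_i)\le2\sum_ih(z_i,z_{i-1})+\max d.\tag{7}$$

For a set of transitions $F\subseteq\mathcal Y^2$, write $\phi(F)=\sum_{(y,y')\in F}\mu(y)P(y,y')$.

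**Lemma 2.**

1. *$\max d\le8t_{\rm mix}D_0$.*
2. *$d((s,a),(s,b))\le4D_0$ for all $s,a,b$.*
3. *From any start, the chain $P$ makes at most $2\mu(y)d(y,z)$ expected visits to $y$ before reaching $z$.*
4. *The set $F(z,D)=\{(y,y'):d(y,z)\le D,\ h(y',y)>3D\}$ satisfies $\phi(F(z,D))\le2/D$.*

*Proof.* (1) The jump rate into $z$ is at least $\eta\mu(z)$ from every other pair.

(2) Let $\zeta$ be the probability vector proportional to $\mu(y)T(s\mid y)$. Then $\mu(y)P(y,(s,a))=\zeta(y)\mu(s,a)$. For $a\ne b$,

$$(f(s,a)-f(s,b))^2\le2\sum_{a'\in\{a,b\}}\sum_y\zeta(y)(f(s,a')-f(y))^2\le4D_0\,\mathcal E(f).$$

(3) Assume $y\ne z$. Let $u$ be the expected number of visits divided by $\mu(y)$, as a function of the start. Then $u(z)=0$ and

$$(I-P)u=g:=\mathbf 1_y/\mu(y)-\mathbf 1_z/\mu(z).$$

Let $v$ solve $(\eta I+I-P)v=g$. It is nonzero and has $\mu$-mean zero. Thus $g>0$ at any maximizer of $v$, and $g<0$ at any minimizer. It follows that

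$$\operatorname{osc}v:=\max v-\min v=v(y)-v(z)=\langle v,g\rangle_\mu=\mathcal E(v).$$

The variational formula for $d$ now gives $\operatorname{osc}v\le d(y,z)$.

Since $(I-P)(u-v)=\eta v$, we have $u=v+\eta\sum_{t\ge0}P^tv$ up to a constant. Also $\operatorname{osc}P^tv\le2^{-\lfloor t/t_{\rm mix}\rfloor}\operatorname{osc}v$. Hence $\max u=\operatorname{osc}u\le\frac32d(y,z)$.

(4) Let $f=h(\cdot,z)$ and $V=\{f>D\}$. Sum the hitting-time equations $\sum_y\omega(y',y)(f(y')-f(y))=\mu(y')$ over $y'\in V$ to get

$$\sum_{y'\in V,\ y\notin V}\omega(y',y)(f(y')-f(y))\le1.$$

All terms are nonnegative. A transition $(y,y')\in F(z,D)$ has $f(y)\le D$ and $f(y')\ge h(y',y)-h(z,y)>2D$. Since $\mu(y)P(y,y')\le2\omega(y',y)$, the claim follows. ∎

### B.2 Step 2: Concentration on All Intervals

For an interval $I\subseteq[0,N)$, let $\#_F(I)$ count the times $t\in I$ with $(y_t,y_{t+1})\in F$. Define the local time $L_z(I)=|\{t\in I:y_t=z\}|/\mu(z)$.

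**Lemma 3.** *Suppose $D\ge D_0$ and $d(y,z)\le D$ for all $(y,y')\in F$. Put $b=1+2D\phi(F)$, and let $\epsilon\in(0,1]$ and $x\ge1$. From any start, with probability at least $1-2Ne^{-x}$, all intervals $I\subseteq[0,N)$ satisfy*

$$\#_F(I)\le(1+\epsilon)\phi(F)L_z(I)+6bx/\epsilon.$$

*Proof.* Cut the trajectory into independent pieces at its visits to $z$. Let $\xi$ count the $F$-transitions in one piece. By Lemma 2(3), the expected remaining count from any point of a piece is at most $b$. Counting increasing tuples of times and using the Markov property gives $\mathbb E\binom\xi l\le b^{l-1}\mathbb E\xi$ for $l\ge1$.

Let $\vartheta=\epsilon/(4b)$ and $\lambda=\log(1+\vartheta)$, so that $\lambda\ge\vartheta/(1+\vartheta)\ge\epsilon/(5b)$. Then

$$\mathbb Ee^{\lambda\xi}\le1+\frac{\vartheta\,\mathbb E\xi}{1-\vartheta b}\le\min\big\{2,\ e^{\lambda(1+\epsilon)\mathbb E\xi}\big\}.$$

Every piece after the first has $\mathbb E\xi=\phi(F)/\mu(z)$. Apply the maximal inequality for nonnegative supermartingales, starting from each of the first $N$ pieces. With the stated probability, any $l$ consecutive pieces starting among these contain at most $(1+\epsilon)l\phi(F)/\mu(z)+x/\lambda$ transitions in $F$.

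Finally, $I$ meets at most $\mu(z)L_z(I)+1$ pieces, and $2\phi(F)/\mu(z)\le b$. ∎

Set

$$j_*=\lceil\log_2(8t_{\rm mix})\rceil,\qquad D_j=2^jD_0,\qquad D_*=D_{j_*},\qquad x=\log(8Nj_*/\mu_{\min}^2).$$

By Lemma 2(1), $D_*\ge\max d$. Apply Lemma 3 to $\{y\}\times\mathcal Y$ with $\epsilon=1/j_*$, and to $\mathcal Y^2$ and $F(z,D_j)$ with $\epsilon=1$. There are at most $2j_*|\mathcal Y|^2$ applications. With probability at least $1/2$, the following therefore hold for all $y,z,I$ and $0\le j\le j_*$:

$$L_y(I)\le(1+1/j_*)L_z(I)+18xj_*\max\{d(y,z),D_0\},\tag{8}$$

$$N\le2L_z([0,N))+18xD_*,\tag{9}$$

$$\#_{F(z,D_j)}(I)\le4L_z(I)/D_j+30x.\tag{10}$$

Fix such data and any strategy. In Steps 3 and 4, probabilities refer only to the play. Stop the game just after processing hit number $R_0$, to be chosen below. All counts and sums refer to the stopped game.

### B.3 Step 3: Avoiding Hits Requires Travel

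Define

$$M=D_*+\sum_{\text{moves }t}\big(d(Y_t,Y_{t-1})+D_0\big).$$

For $0\le j\le j_*$, let $Z^j$ follow the token at resolution $D_j$. It starts at the token's position, and is reset to $Y_t$ whenever its distance from $Y_t$ exceeds $D_j$. Then $d(Z^j_t,Y_t)\le D_j$, and $Z^j$ has at most $M/D_j$ intervals of constancy. Put $Z^{-1}=Y$, which has at most $M/D_0$ such intervals.

Let $S_j=\sum_t\mathbf 1\{y_t=Z_t^j\}/\mu(y_t)$, so that $S_{-1}\le D_0R$. The pair $(Z^j,Z^{j-1})$ has at most $3M/D_j$ intervals of constancy, and its two entries are within distance $2D_j$. Applying (8) on each interval gives

$$S_j\le(1+1/j_*)S_{j-1}+108xj_*M.$$

Iterating,

$$S_j\le C(D_0R+xj_*^2M)\qquad(0\le j\le j_*).\tag{11}$$

The path $Z^{j_*}$ is constant. If $R<R_0$, all $N$ steps are examined, so (9) and (11) imply

$$N\,\mathbf 1\{R<R_0\}\le C(D_0R_0+xj_*^2M).\tag{12}$$

### B.4 Step 4: Travel Requires Hits

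At a move, $Y_t=y_t$, and the pairs $Y_{t-1}$ and $y_{t+1}$ have the same state. By Lemma 2(2), $h(Y_{t-1},Y_t)\le4D_0+h(y_{t+1},y_t)$. Each hit becomes a move with probability $p$, so (7) yields

$$\mathbb EM\le2D_*+p\,\mathbb E\sum_{\text{hits }t}\big(9D_0+2h(y_{t+1},y_t)\big).$$

Hits with $h(y_{t+1},y_t)\le3D_0$ contribute at most $3D_0R$ to the sum of the $h$-terms.

A hit with $3D_j<h(y_{t+1},y_t)\le6D_j$ has $(y_t,y_{t+1})\in F(Z_t^j,D_j)$. Applying (10) on each interval of constancy of $Z^j$ shows that these hits contribute at most $24S_j+180xM$. Sum over $j$ and use (11):

$$\mathbb EM\le2D_*+Cpj_*\big(D_0R_0+xj_*^2\,\mathbb EM\big).$$

If $Cpxj_*^3\le1/2$, this rearranges to $xj_*^2\,\mathbb EM\le4xj_*^2D_*+D_0R_0$. Taking expectations in (12) then gives, for an absolute constant $C_2$,

$$N\,\mathbb P(R<R_0)\le C_2\big(D_0R_0+xj_*^2D_*\big).$$

We have $j_*\le C\Lambda$, $D_*\le16t_{\rm mix}D_0$, and $x\le C\Lambda+\log C_1$. First choose $C_1$ large enough that $N\ge4C_2xj_*^2D_*$. Then choose $c$ small enough that $p\le c\Lambda^{-4}$ implies the condition on $p$.

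With $R_0=\lfloor N/(4C_2D_0)\rfloor\ge\mu_{\min}N/(8C_2)$, we obtain $\mathbb P(R<R_0)\le1/2$. This proves Proposition 3.

### B.5 Step 5: Contraction

Apply Proposition 3 with $p=\alpha'\le\alpha$. By Proposition 1, for every $y_0$, with probability at least $1/2$,

$$\|w_N\|_\infty\le\tfrac12+\tfrac12(1-\kappa)^{R_0}\le1-c\min\{1,\kappa\mu_{\min}N\}.$$

Since $\|w_N\|_\infty\le1$ always,

$$\mathbb E\big[\|w_N\|_\infty^2\mid y_0\big]\le\exp(-c\min\{1,\kappa\mu_{\min}N\}).$$

By (2) and the Markov property, applied over $\lfloor k/N\rfloor$ blocks,

$$\mathbb E\|w_k\|_\infty^2\le3\exp\big(-ck\min\{1/N,\kappa\mu_{\min}\}\big).$$

Substituting into (3) proves Theorem 2. ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Corollary 1.** Given a large $\Lambda$, take the largest $K$ for which the bound $CK\log(2K)$ of Theorem 1 is at most $\Lambda$. Then $K\ge c\Lambda/\log\Lambda$. Since $\psi$ is nonincreasing, the hypothesis applies to $\mathcal M_K$ with $\alpha=\psi(\Lambda)$, $r=0$ and $q_0=\mathbf 1$. Comparing it with Theorem 1 as $k\to\infty$ gives

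$$4\alpha\mu_{\min}n^{-\sqrt\alpha/4}\log(1/\gamma)\ge\frac{c'}{(\kappa\mu_{\min})^{-1}+t'}.$$

Divide by $\kappa\mu_{\min}$ and let $\gamma\to1$. We get $4\cdot2^{-K\sqrt\alpha/4}\ge c'$, so $\alpha=O(K^{-2})$. ∎

**Corollary 2.** Theorem 1 with $\theta=1/(1-\gamma)$ forces $\gamma^{2\alpha\mu_{\min}n^{-\sqrt\alpha/4}k_\alpha}\le1/2$. For $\gamma\ge1/2$ we have $\log(1/\gamma)\le2(1-\gamma)\log2$, which gives the first inequality. The second follows from $e^z\ge e^2z^2/4$ with $z=\frac14\sqrt\alpha\log n$.

Theorem 2 gives $k_{\alpha_0}\le C\tau_{\alpha_0}$. When $t_{\rm mix}\le1/(1-\gamma)$, this is at most $C\Lambda^4/((1-\gamma)\mu_{\min})$. Finally, $\Lambda=n^{o(1)}$ by Theorem 1, which gives the ratio. ∎
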